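# The sharp sample complexity of nonlinear least squares in terms of variation and entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adcock, Cardenas and Dexter bound the number of random linear samples that least squares needs over a nonlinear model class. Their bound uses the variation $\Phi_1$ of the normalized differences of the class, the variation $\Phi_2$ of its normalized second differences, and covering numbers. We determine the best possible bound of this kind, up to universal constants in $\Phi_1$ and $\Phi_2$, for every entropy profile above a logarithmic threshold. The answer is a new functional, smaller than the one given by Dudley's integral. For entropy $n\log(e/t)$ it has order $\Phi_1 n\log\log(16\Phi_2/\Phi_1)$, so second differences cannot be ignored, although their effect is only doubly logarithmic. Under a mild further condition, the lower bound holds for every choice of sample points. We also show that if the class is a cone and a small additive error is allowed, then $\Phi_1$ and a single covering number determine the worst-case sample complexity.

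## 1 Introduction

Many recovery problems ask for an approximation to an unknown vector or function, within a prescribed nonlinear class, from random linear measurements. Adcock, Cardenas and Dexter [1] treat such problems in one framework. They show that least squares succeeds once the number of samples exceeds the *variation* of the class times a squared entropy integral. The integral involves a second variation, taken over differences of differences.

This second quantity enters through the proof, and it is not evident that the problem itself depends on it. Nor is it evident that the entropy integral is the right measure of complexity. We therefore ask: *if only the two variations and the covering numbers are known, exactly how many samples does least squares need?*

### 1.1 The framework

We use the setting of [1].

- $\mathbb X_0$ is a subspace of a Hilbert space, $x\in\mathbb X_0$ is the target and $\mathbb U\subseteq\mathbb X_0$ is the model class.
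- $A_1,\dots,A_m$ are independent random linear operators from $\mathbb X_0$ into Hilbert spaces. We put $\|v\|_m^2=\frac1m\sum_i\|A_iv\|^2$ and assume isotropy, meaning that $\mathbb E\|v\|_m^2=\|v\|^2$.
- The data are $b_i=A_ix+e_i$, where $\frac1m\sum_i\|e_i\|^2\le\zeta^2$.
- $\hat x$ minimizes $\sum_i\|b_i-A_iu\|^2$ over $u\in\mathbb U$. Given $\theta\ge\|x\|$, the estimator is $\check x=\min\{1,\theta/\|\hat x\|\}\hat x$. Errors refer to the worst minimizer.

The goal is the guarantee
$$
\mathbb E\|x-\check x\|^2\le 25\Big(\inf_{u\in\mathbb U}\|x-u\|^2+\zeta^2\Big)+4\theta^2\epsilon\quad\text{for all }x,\ \theta\text{ and noise as above}.\tag{1.1}
$$
The constants $25$ and $4$ are fixed only for definiteness.

Write $\Delta\mathbb V=\mathbb V-\mathbb V$, $\Delta^2\mathbb V=\Delta(\Delta\mathbb V)$ and $S(\mathbb V)=\{v/\|v\|:0\ne v\in\mathbb V\}$. The variation $\Phi(\mathbb V)$ is the least almost sure bound on $\sup_{v\in\mathbb V}\|A_iv\|^2$, and $\mathcal N(\mathbb V,t)$ is the covering number (see §3). A *profile* is a nonincreasing function $H:(0,1]\to(0,\infty)$.

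Let $1\le\Phi_1\le\Phi_2$. We call $\mathbb U$ *$(\Phi_1,\Phi_2,H)$-admissible* if it lies in a finite-dimensional subspace, $\Delta\mathbb U$ is a cone, and
$$
\Phi(S(\Delta\mathbb U))\le\Phi_1,\qquad \Phi(S(\Delta^2\mathbb U))\le\Phi_2,\qquad \log\big(2\mathcal N(S(\Delta\mathbb U),t)\big)\le H(t)\quad(0<t\le1).
$$
For such classes, [1, Thm. 1.1] gives (1.1), up to constants, when
$$
m\gtrsim\Phi_1\Big(\int_0^{1/2}\sqrt{H(\tau t)}\,dt\Big)^2+\Phi_1\log(2/\epsilon),\qquad\tau=\sqrt{\Phi_1/\Phi_2}.\tag{1.2}
$$

### 1.2 Contributions

Let $m^*(\Phi_1,\Phi_2,H)$ be the least integer such that (1.1) holds with $\epsilon=1/10$ for all $m\ge m^*$, all isotropic i.i.d. sampling operators and all admissible classes. Put $h_k=H(2^{-k})$ for $k\ge0$ and $h_{-1}=0$. Define
$$
\boxed{\ \Psi_H(\Phi_1,\Phi_2)=\sum_{k=0}^{\lfloor\log_4\Phi_2\rfloor}\min\{\Phi_1,4^{-k}\Phi_2\}\,\frac{h_k-h_{k-1}}{k+1}.\ }\tag{1.3}
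$$

**Theorem 1.1 (Simplified main result).** *There is a universal constant $C$ such that, whenever $C\le\Phi_1\le\Phi_2$ and $H(t)\ge C\log(e/t)$,*
$$
\Psi_H(\Phi_1/C,\Phi_2/C)\ \le\ m^*(\Phi_1,\Phi_2,H)\ \le\ \Psi_H(C\Phi_1,C\Phi_2).
$$

No regularity of $H$ is assumed. The full results, in §4, have the following consequences.

(a) *A doubly logarithmic law.* For $H(t)=n\log(e/t)$, condition (1.2) asks for $\Phi_1n\log(2\Phi_2/\Phi_1)$ samples. The true order is $\Phi_1n\log\log(16\Phi_2/\Phi_1)$. In particular, no condition on $m$ involving only $\Phi_1$ and $H$ implies (1.1).

(b) *Large classes.* For $H(t)=nt^{-p}$ with $p\ge2$, the integral in (1.2) diverges. We find the order of $m^*$ for every $p>0$.

(c) *Active learning does not help in the worst case.* If also $H(1)\gtrsim\log\Phi_1$, one class defeats every choice of sample points. No decoder then recovers the whole class from a smaller set of samples.

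(d) *Cones.* If $\mathbb U$ itself is a cone, the additive term in (1.1) can be exploited. The sharp order is then $\Phi_1H(1/8)$, with no integral and no $\Phi_2$.

### 1.3 Related work

Eigel, Schneider and Trunschke [7] gave general guarantees for nonlinear least squares using Hoeffding's inequality and nets. The sharper bound (1.2) follows the route through symmetrization and Dudley's inequality that is familiar from Rudelson and Vershynin [10]. To our knowledge, (1.2) is the best previous bound stated in terms of $(\Phi_1,\Phi_2,H)$, and no matching lower bound was known.

Bourgain [4] and Haviv and Regev [8] improved on Dudley's inequality for sparse vectors by matching the scale of a net to the size of the sampled value. Dai and Temlyakov [6] prove related discretization theorems under entropy conditions in the uniform norm. Our upper bound uses this idea, in a form close to Ossiander's adaptive truncation [9]. We combine it with Poisson tail estimates, which produce the denominator in (1.3).

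Ratios of the form $\log(\text{cardinality})/\log(1/\text{probability})$ govern the maxima of independent binomial variables, as shown by Cohen and Kontorovich [5] and Blanchard and Voráček [3]. The closest antecedent of our lower bound is due to Blanchard, Cohen and Kontorovich [2, Prop. 3]. They build tree-structured $\{0,1\}$-valued classes, with prescribed nonintegrable covering numbers, whose empirical means never converge uniformly. That qualitative result corresponds to $\Phi_2=\infty$ and involves no difference set. Here we find the exact order for finite $\Phi_2$, using functions of many different heights, and realize the example as a difference set with both variations under control.

### 1.4 Outline

Sections 2 and 3 give examples and definitions. The main results are stated in §4 and applied in §5. Sections 6–9 contain the proofs.

## 2 Examples

**Example 2.1 (Point samples and subsampled unitary matrices).** Let $\Omega$ be a set of $N$ points with the uniform probability measure. Take $\mathbb X_0=L^2(\Omega)$ and $A_iv=v(\omega_i)$, where the $\omega_i$ are i.i.d. uniform. Then $\Phi(\mathbb V)=\sup_{v\in\mathbb V}\|v\|_\infty^2$.

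For any unitary $Q\in\mathbb C^{N\times N}$, the isometry $v\mapsto N^{-1/2}Q^*(v(\omega))_{\omega\in\Omega}$ turns this model into uniform sampling of the rows of $\sqrt NQ$. Our lower bounds are proved in this model. They therefore hold for Fourier measurements.

**Example 2.2 (Entropy profiles).** The profile $h+n\log(e/t)$ describes classes with about $n$ continuous parameters and $e^h$ discrete choices. The profile $nt^{-p}$ is typical of classes of finite smoothness.

## 3 Key concepts

The letters $C,c$ denote universal positive constants, which may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide such constants.

**Variation.** Let $\mathcal I$ be the set of indices $i$ for which $A_i$ is not almost surely constant. Following [1], $\Phi(\mathbb V)$ is the least $\Phi$ such that, almost surely, $\|A_iv\|^2\le\Phi$ for all $v\in\mathbb V$ and $i\in\mathcal I$.

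**Covering numbers.** $\mathcal N(T,t)$ is the least number of closed balls of radius $t$, centred in $T$, that cover $T$. A cover by balls of radius $t/2$ with arbitrary centres yields such a cover of no greater size. We say that $T$ *has profile $H$* if $\log(2\mathcal N(T,t))\le H(t)$ on $(0,1]$.

**The functional $\Psi$.** By (1.3), $\Psi_H(\Phi_1,\Phi_2)$ is linear in $H$ and nondecreasing in $\Phi_1$ and $\Phi_2$. Moreover,
$$
\Psi_H(\Phi_1,\Phi_2)\ge\Phi_1H(1),\qquad \Psi_H(\lambda\Phi_1,\lambda\Phi_2)\ge\lambda\Psi_H(\Phi_1,\Phi_2)\quad(\lambda\ge1).\tag{3.1}
$$

The sum has a simple interpretation. A perturbation of norm $2^{-k}$ can have squared height about $\min\{\Phi_1,4^{-k}\Phi_2\}$. Aiming it at one prescribed sample point costs about $k+1$ units of entropy. Thus the $k$th term measures how much sampled energy the new entropy at scale $2^{-k}$ can cancel.

**Remark 3.1 (Comparison with Dudley's integral).** The new functional is never larger in order than the first term of (1.2). Indeed, with $\ell=\lfloor\log_4(\Phi_2/\Phi_1)\rfloor$,
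$$
\Psi_H(C\Phi_1,C\Phi_2)\lesssim\Phi_2\sum_{k\ge\ell}4^{-k}h_k\le\Phi_2\Big(\sum_{k\ge\ell}2^{-k}\sqrt{h_k}\Big)^2\lesssim\Phi_2\Big(\int_0^{\tau/2}\sqrt{H(s)}\,ds\Big)^2.
$$
The substitution $s=\tau t$ turns the last expression into that term.

## 4 Main results

### 4.1 The upper bound

Like [1, Thm. 4.1], our first result is local to a point $x^*$. The operators may be vector-valued and need not be identically distributed.

**Theorem 4.1 (Upper bound).** *Let $1\le\Phi_1\le\Phi_2$, $0<\epsilon<1$ and $x^*\in\mathbb U$. Let $T\subseteq\mathbb X_0$ be a set of unit vectors containing $S(\mathbb U-x^*)$. Suppose that $T$ has profile $H$, $\Phi(T)\le\Phi_1$ and $\Phi(S(\Delta T))\le\Phi_2$. If*
$$
m\ge\Psi_H(C\Phi_1,C\Phi_2)+C\Phi_1\log(2/\epsilon),\tag{4.1}
$$
*then*
$$
\mathbb E\|x-\check x\|^2\le25(\|x-x^*\|^2+\zeta^2)+4\theta^2\epsilon.
$$
*In particular, (4.1) implies (1.1) for every $(\Phi_1,\Phi_2,H)$-admissible class.*

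The last term of (4.1) is needed already when $\mathbb U$ is spanned by the indicator of a set of measure $1/\Phi_1\le1/2$. All samples miss that set with probability $(1-1/\Phi_1)^m$.

### 4.2 The lower bound

**Theorem 4.2 (Lower bound).** *Let $1\le\Phi_1\le\Phi_2$ and let $H$ be a profile with $H(t)\ge\log(e/t)$. In the model of Example 2.1, there are a finite set $\Omega$ and classes $\mathbb U_0,\mathbb U_1\subseteq L^2(\Omega)$, both containing $0$, with the following properties for every $m\le\Psi_H(\Phi_1,\Phi_2)$.*

*(a) $\mathbb U_0$ is $(C\Phi_1,C\Phi_2,CH)$-admissible. With probability at least $9/10$, some $u\in\mathbb U_0$ with $\|u\|\ge1$ vanishes at all $m$ random sample points.*

*(b) $\mathbb U_1$ is $(C\Phi_1,C\Phi_2,C(H+\log\Phi_1))$-admissible. For every choice of $m$ points of $\Omega$, some $u\in\mathbb U_1$ with $\|u\|\ge1$ vanishes at all of them.*

*Each class is a translate of a finite union of lines through the origin.*

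Take $x=0$, $\theta=1$ and no noise. The element $u$ is a least-squares minimizer, so (a) gives $\mathbb E\|x-\check x\|^2\ge9/10$. This contradicts (1.1) with $\epsilon=1/10$. It also contradicts any version of (1.1) with other constants once $\epsilon$ is small enough.

Part (b) covers every sampling density and every reweighting, including Christoffel sampling. It also covers adaptive choices. Run any deterministic algorithm on the target $0$ and apply (b) to the points it queries. The algorithm then receives the same data from $u$ as from $0$.

These are worst-case statements, and $\Omega$ is very large. They concern least squares for a fixed target, or arbitrary decoders that must succeed on the whole class. We make no claim about other estimators applied to one fixed target with random samples.

### 4.3 The case where $\mathbb U$ is a cone

**Theorem 4.3 (Cones).** *Let $\Phi_1,h\ge1$ and $0<\epsilon<1$. Suppose that $\mathbb U$ is a cone with $\Phi(S(\Delta\mathbb U))\le\Phi_1$ and $\log(2\mathcal N(S(\Delta\mathbb U),1/8))\le h$. If $m\ge C\Phi_1(h+\log(2/\epsilon))$, then*
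$$
\mathbb E\|x-\check x\|^2\lesssim\inf_{u\in\mathbb U}\|x-u\|^2+\zeta^2+\theta^2\epsilon.
$$
*Conversely, some cone satisfies these hypotheses with $(C\Phi_1,Ch)$ in place of $(\Phi_1,h)$ and fails as in Theorem 4.2(a) for all $m\le\Phi_1h$.*

**Remark 4.4.** This improvement depends on the additive term $\theta^2\epsilon$. Undoing the translation in Theorem 4.2 gives cones on which exact recovery from noiseless data still fails for $m\le\Psi_H(\Phi_1,\Phi_2)$. The error is then small compared with $\|x\|$, but it is not zero.

## 5 Application to parametric and nonparametric classes

**Corollary 5.1.** *Let $C\le\Phi_1\le\Phi_2$, $\gamma=\Phi_2/\Phi_1$, $h\ge0$ and $n\ge C$. The following orders hold. In the last three rows, all constants may depend on $p$.*

| $H(t)$ | First term of (1.2) | $m^*(\Phi_1,\Phi_2,H)$ |
|---|---|---|
| $h+n\log(e/t)$ | $\Phi_1[h+n\log(2\gamma)]$ | $\Phi_1[h+n\log\log(16\gamma)]$ |
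| $nt^{-p}$, $0<p<2$ | $n\Phi_1\gamma^{p/2}$ | $n\Phi_1\gamma^{p/2}/\log(2\gamma)$ |
| $nt^{-2}$ | $\infty$ | $n\Phi_2\log\big(1+\frac{\log(2\Phi_1)}{\log(2\gamma)}\big)$ |
| $nt^{-p}$, $p>2$ | $\infty$ | $n\Phi_2^{p/2}/\log(2\Phi_2)$ |

*Proof.* Put $\ell=\lfloor\log_4\gamma\rfloor$ and $K=\lfloor\log_4\Phi_2\rfloor$. For the first profile, $h_0=h+n$ and all later increments equal $n\log2$. Hence
$$
\Psi_H\asymp\Phi_1\Big(h+n\sum_{k=0}^{\ell}\frac1{k+1}\Big).
$$
For the other profiles, $h_k-h_{k-1}\asymp n2^{pk}$. The terms of (1.3) with $k\le\ell$ sum to a constant multiple of the term $k=\ell$, so
$$
\Psi_H\asymp n\Phi_2\sum_{k=\ell}^K\frac{2^{(p-2)k}}{k+1}.
$$
Evaluating these sums gives the last column. Each entry changes by a bounded factor when $\Phi_1$ and $\Phi_2$ are multiplied by the same constant, so Theorem 1.1 applies. The middle column follows by integration. ∎

## 6 Technical ingredients for the proofs

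Both bounds use the same set of scales. Given $1\le\Phi_1\le\Phi_2$, put
$$
K=\lfloor\log_4\Phi_2\rfloor,\qquad \ell=\lfloor\log_4(\Phi_2/\Phi_1)\rfloor,\qquad a_k=\min\{\Phi_1,4^{-k}\Phi_2\},\qquad w_k=\frac{a_k}{k+1},
$$
$$
\mathcal K=\{2^j-1:\ j\ge0,\ 2^j-1<\ell\}\cup\{\ell,\dots,K\}.
$$
The radii $2^{-k}$, $k\in\mathcal K$, decrease doubly exponentially down to $2^{-\ell}$ and geometrically afterwards. Note that $0\in\mathcal K$. For $k\in\mathcal K$, let $k^-$ be its predecessor in $\mathcal K$, with $0^-=-1$. Set $d_k=h_k-h_{k^-}$ and $\nu_k=|\mathcal K\cap[0,k]|$.

**Lemma 6.1.** *Write $\Psi=\Psi_H(\Phi_1,\Phi_2)$.*

*(i) If $0<k\in\mathcal K$, then $k+1\le2(k^-+1)$ and $w_{k^-}\le8w_k$.*

*(ii) $\sum_{k\in\mathcal K}w_kh_k\le5\Psi$ and $\sum_{k\in\mathcal K}w_k\nu_k\le25\Phi_1$.*

*(iii) $\Psi\le2\sum_{k\in\mathcal K}w_kd_k$.*

*Proof.* The first claim in (i) follows from the definition of $\mathcal K$. The second follows because $a_{k^-}\le4a_k$.

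For $j\ge\ell$ we have $\sum_{k\ge j}a_k\le a_j+\frac43a_{j+1}\le\frac73a_j$. For $j<\ell$, the elements $k\in\mathcal K\cap[j,\ell)$ have weights $w_k$ summing to at most $2w_j$. Therefore
$$
\sum_{k\in\mathcal K,\ k\ge j}w_k\le5w_j\qquad(0\le j\le K).
$$
Multiplying by $h_j-h_{j-1}$ and summing over $j$ gives the first claim in (ii). Summing over $j\in\mathcal K$ instead gives $\sum_{k\in\mathcal K}w_k\nu_k\le5\sum_{j\in\mathcal K}w_j\le25w_0=25\Phi_1$.

For (iii), let $k^-<j\le k$. If $k=0$ or $k>\ell$, then $j=k$. Otherwise $a_j=a_k$, and $w_j\le2w_k$ by (i). Now group the terms of (1.3). ∎

**Lemma 6.2 (Poisson tail).** *Let $Y_i\in[0,b]$ be finitely many independent random variables, and let $L\ge1$ and $z>0$. With probability at least $1-e^{-z}$,*
$$
\sum_iY_i\le e^L\sum_i\mathbb EY_i+bz/L.
$$

*Proof.* Convexity gives $e^{LY_i/b}\le1+e^LY_i/b$. Hence $\mathbb E\exp(\frac Lb\sum_iY_i)\le\exp(\frac{e^L}b\sum_i\mathbb EY_i)$. Apply Markov's inequality and use $L\ge1$. ∎

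## 7 Proof of Theorem 4.1

### 7.1 Measurement conditions for norm preservation

**Theorem 7.1.** *Let $1\le\Phi_1\le\Phi_2$. Let $T$ be a subset of the unit ball of $\mathbb X_0$ with profile $H$, $\Phi(T)\le\Phi_1$ and $\Phi(S(\Delta T))\le\Phi_2$. Under (4.1), with probability at least $1-\epsilon$,*
$$
\big|\,\|v\|_m-\|v\|\,\big|\le1/4\qquad\text{for all }v\in T.
$$

*Proof.* Let $\lambda=4^{30}$. In this proof, $K$, $\mathcal K$, $a_k$, $w_k$ and $\Psi$ refer to the pair $(\lambda\Phi_1,\lambda\Phi_2)$. By (3.1), taking $C$ large in (4.1) makes $m$ exceed any prescribed constant multiple of $\Psi+\Phi_1\log(2/\epsilon)$.

Let $k_0<\dots<k_r=K$ be the elements of $\mathcal K$ that are at least $30$, and put $s_j=2^{-k_j}$. Then
$$
\sum_j\sqrt{s_j}\le2^{-13},\qquad 4\Phi_2s_r^2\le16/\lambda.
$$
Choose $s_j$-nets $T_j\subseteq T$ with $|T_j|\le e^{h_{k_j}}$. For $v\in T$, let $v_j\in T_j$ satisfy $\|v-v_j\|\le s_j$. Put $\beta_j=4\min\{\Phi_1,\Phi_2s_j^2\}$, and note that $\beta_j\le a_{k_j}$.

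*Step 1: a pointwise inequality.* We claim that almost surely, for all $i\in\mathcal I$ and $v\in T$,
$$
\|A_i(v-v_0)\|^2\le4\Phi_2s_r^2+\sum_{j=0}^{r-1}\min\Big\{\frac{\|A_i(v_{j+1}-v_j)\|^2}{s_j},\ \beta_j\Big\}.\tag{7.1}
$$
Write $D=\|A_i(v-v_0)\|$. We may assume that $D>2\sqrt{\Phi_2}s_r$. Let $J$ be the least index with $D>2\sqrt{\Phi_2}s_J$. Then $\|A_i(v-v_J)\|<D/2$, so
$$
\sum_{j<J}\|A_i(v_{j+1}-v_j)\|>D/2.
$$
Since $\sum_j\sqrt{s_j}\le1/2$, some $j<J$ satisfies $\|A_i(v_{j+1}-v_j)\|>\sqrt{s_j}D$. The minimality of $J$ gives $D^2\le4\Phi_2s_j^2$, and we always have $D^2\le4\Phi_1$. Thus the $j$th summand in (7.1) is at least $D^2$.

*Step 2: the links.* Fix $j<r$ and a pair $(u,u')\in T_j\times T_{j+1}$ with $\|u-u'\|\le2s_j$. The variables
$$
Y_i=\min\{\|A_i(u-u')\|^2/s_j,\ \beta_j\},\qquad i\in\mathcal I,
$$
satisfy $\sum_i\mathbb EY_i\le4ms_j$. Apply Lemma 6.2 with
$$
L=\tfrac12\log(1/s_j)\ge(k_j+1)/4,\qquad z=z_j:=2h_{k_{j+1}}+(j+1)\log(4/\epsilon).
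$$
This gives $\sum_iY_i\le4m\sqrt{s_j}+4w_{k_j}z_j$. By a union bound, the inequality holds for all such pairs and all $j$, except with probability at most $\sum_{j\ge0}(\epsilon/4)^{j+1}\le\epsilon/3$.

Since $j+1\le\nu_{k_j}$, Lemma 6.1(i) and (ii) give
$$
\sum_{j<r}w_{k_j}z_j\lesssim\Psi+\Phi_1\log(2/\epsilon).
$$
By isotropy, the constant operators contribute at most $\|v-v_0\|^2\le s_0^2$ to $\|v-v_0\|_m^2$. Summing (7.1) over $i\in\mathcal I$, we obtain, for all $v\in T$,
$$
\|v-v_0\|_m^2\le s_0^2+\frac{16}\lambda+2^{-11}+\frac4m\sum_{j<r}w_{k_j}z_j\le\frac1{144}.
$$

*Step 3: the first net.* For $u\in T_0$, the variables $\|A_iu\|^2$, $i\in\mathcal I$, lie in $[0,\Phi_1]$. Their variances sum to at most $m\Phi_1$. Bernstein's inequality gives
$$
\mathbb P\big(|\,\|u\|_m^2-\|u\|^2|>1/144\big)\le2e^{-cm/\Phi_1}.
$$
By Lemma 6.1(i) we have $k_0<60$, so $w_{k_0}\gtrsim\Phi_1$. Hence $\Phi_1h_{k_0}\lesssim\Psi$ by Lemma 6.1(ii). A union bound shows that, except with probability $\epsilon/2$, every $u\in T_0$ satisfies $|\,\|u\|_m-\|u\|\,|\le1/12$.

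On the intersection of the two good events, $|\,\|v\|_m-\|v\|\,|\le\frac1{12}+\frac1{12}+s_0\le\frac14$ for all $v\in T$. ∎

### 7.2 Norm preservation implies recovery

*Proof of Theorem 4.1.* The deduction is the standard one, as in [1, §8]. Since $\hat x$ is a minimizer and $x^*\in\mathbb U$,
$$
\|\hat x-x^*\|_m\le2(\|x-x^*\|_m+\zeta).\tag{7.2}
$$
On the event of Theorem 7.1 we have $\|\hat x-x^*\|\le\frac43\|\hat x-x^*\|_m$. Truncation is the projection onto a ball containing $x$, so
$$
\|x-\check x\|\le\|x-\hat x\|\le\|x-x^*\|+\tfrac83\|x-x^*\|_m+\tfrac83\zeta.
$$
Off that event, $\|x-\check x\|\le2\theta$. Square these bounds, use $(a+b+c)^2\le3(a^2+b^2+c^2)$ and take expectations. Isotropy gives the first claim.

If $\mathbb U$ is admissible, take $T=S(\Delta\mathbb U)$. Since $\Delta\mathbb U$ is a cone, $\Delta T\subseteq\Delta^2\mathbb U$. This $T$ serves every $x^*\in\mathbb U$, and taking the infimum gives (1.1). ∎

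## 8 Proof of Theorem 4.2

We first build a family of functions that can vanish on any sample of the stated size. We then realize it within a difference set.

Rounding up, we may assume that $\Phi_1$ and $\Phi_2$ are powers of $4$. In the notation of §6, we then have $\Phi_2=4^K$, $\Phi_1=4^{K-\ell}$ and $a_g=4^{K-g}$ for $\ell\le g\le K$.

### 8.1 The construction

For $k\in\mathcal K$, define
$$
n_k=\begin{cases}\lfloor d_k/(k+1)\rfloor+1,&k\le\ell,\\ \lfloor d_k/(k+1)\rfloor,&k>\ell,\end{cases}\qquad M=\sum_{k\in\mathcal K}a_kn_k\ge\Phi_1.
$$
Lemma 6.1(iii) and $\sum_{k>\ell}a_k\le\Phi_1/3$ give
$$
\Psi_H(\Phi_1,\Phi_2)\le2(M+\Phi_1/3)\le3M.\tag{8.1}
$$
Since $h_k\ge(k+1)\log2$, we also have, for every $k\ge0$,
$$
\sum_{j\in\mathcal K,\ j\le k}(j+1)n_j\le h_k+3(k+1)\le6h_k.\tag{8.2}
$$

We group the scales according to the value of $a_k$. Put $\mathcal K_\ell=\mathcal K\cap[0,\ell]$, and $\mathcal K_g=\{g\}$ for $\ell<g\le K$. For $\ell\le g\le K$, define
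$$
c_g=\sum_{k\in\mathcal K_g}n_k,\qquad W_g=\frac{a_gc_g}M.
$$
The numbers $W_g$ sum to $1$. We keep only the groups in $G=\{g:W_g\ge2^{\ell-g}/4\}$. Since $M\ge\Phi_1$,
$$
\sum_{g\in G}W_g\ge\frac12,\qquad c_g\ge\frac{2^{g-\ell}}4\quad(g\in G).\tag{8.3}
$$
Note that $n_k\ge1$ whenever $k\in\mathcal K_g$ and $g\in G$.

*The probability space.* Set $\kappa=4^{-7}$ and $p_k=\kappa4^{-k}$. For $g\in G$, put $\rho_g=p_g/W_g\le4\kappa$. For $k\in\mathcal K_g$, let $Z_k$ be a set of size $16n_k/p_k$. Let $\mathcal B_g$ consist of all tuples $B=(B_k)_{k\in\mathcal K_g}$ with $B_k\subseteq Z_k$ and $|B_k|=16n_k$. Define
$$
\Omega_g=(\mathbb Z/a_g\mathbb Z)\times\prod_{k\in\mathcal K_g}Z_k\times\{0,1\}^{\mathcal B_g},
$$
and write its points as $(y,(z_k),(\xi_B))$.

Let $\Omega$ be the disjoint union of the sets $\Omega_g$, $g\in G$, and one further point $\omega_*$. The measure $\mu$ gives mass $W_g/2$ to $\Omega_g$ and the remaining mass, at least $1/2$, to $\omega_*$. Conditionally on $\Omega_g$, all coordinates are independent. The coordinates $y$ and $z_k$ are uniform, and each $\xi_B$ equals $1$ with probability $\rho_g$.

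All masses are rational. Splitting atoms therefore produces the uniform measure required in the theorem, without affecting any statement below.

*The functions.* For $B\in\mathcal B_g$, define on $\Omega_g$
$$
\varphi_B=(1-\xi_B)\prod_{k\in\mathcal K_g}\mathbf 1\{z_k\notin B_k\}.
$$
The sets $B_k$ will erase sample points. The bit $\xi_B$ separates $\varphi_B$ from the other functions, and this will control the second variation.

For $0\le s<\Phi_1$, let $\Gamma_{g,s}\subseteq\Omega_g$ be the cell on which $y\equiv s\pmod{a_g}$. It has measure $W_g/(2a_g)$. Consider the functions
$$
\tilde f=\sum_{g\in I}\sqrt{a_g}\,\mathbf 1_{\Gamma_{g,s}}\varphi_{B^g},\qquad f=\tilde f/\|\tilde f\|,\tag{8.4}
$$
where $B^g\in\mathcal B_g$ and $I\subseteq G$ satisfies $\sum_{g\in I}W_g\ge1/4$. Let $\mathcal F_1$ be the set of all such $f$. Let $\mathcal F_0$ be the subset with $s=0$ and $I=G$.

On each cell, $\varphi_B=1$ with conditional probability at least $1-6\kappa$. Hence
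$$
\|\tilde f\|\ge1/4,\qquad\|f\|_\infty\le4\sqrt{\Phi_1}.\tag{8.5}
$$
Finally, let $\chi$ be the indicator of $\omega_*$, normalized in $L^2(\mu)$. It is orthogonal to $\mathcal F_1$, and $\|\chi\|_\infty\le\sqrt2$.

### 8.2 Zeros, entropy and variation

**Lemma 8.1 (Zeros).** *Let $m\le3M$. With probability at least $9/10$, some $f\in\mathcal F_0$ vanishes at all of $m$ independent samples from $\mu$. For any $m$ points of $\Omega$, some $f\in\mathcal F_1$ vanishes at all of them.*

*Proof.* Let $m_{g,s}$ be the number of points in $\Gamma_{g,s}$, counted with multiplicity. Suppose that $m_{g,s}\le16c_g$. Distribute these points among the scales $k\in\mathcal K_g$, giving at most $16n_k$ to scale $k$. Choose $B_k$ to contain the $z_k$-coordinates of the points given to $k$. Then $\varphi_B$ vanishes at every sample point in the cell. It therefore suffices to find a permitted pair $(s,I)$ with $m_{g,s}\le16c_g$ for all $g\in I$.

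For random points, $m_{g,0}$ is binomial with mean $mc_g/(2M)\le1.5c_g$. By Chebyshev's inequality and (8.3),
$$
\sum_{g\in G}\mathbb P(m_{g,0}>16c_g)\le\frac{1.5}{14.5^2}\sum_{g\in G}\frac1{c_g}\le\frac{12}{14.5^2}<\frac1{10}.
$$
So the pair $(0,G)$ works with the stated probability.

Now take arbitrary points. Since $a_g$ divides $\Phi_1$, the average of $\sum_ga_gm_{g,s}$ over $s$ is at most $m$. Fix $s$ for which this sum is at most $3M$, and let $I=\{g\in G:m_{g,s}\le16c_g\}$. Then
$$
\sum_{g\in G\setminus I}W_g\le\frac1{16M}\sum_ga_gm_{g,s}\le\frac3{16}.
$$
By (8.3), the set $I$ is permitted. ∎

Put $H_0=H$ and $H_1=H+\log\Phi_1$.

**Lemma 8.2 (Entropy).** *For $\iota\in\{0,1\}$ and $k\ge0$,*
$$
\log\mathcal N(\mathcal F_\iota,2^{-k}/16)\lesssim H_\iota(2^{-k}),\qquad \log|\mathcal F_\iota|\lesssim H_\iota(2^{-K}).
$$

*Proof.* Classify the functions (8.4) by $s$, $I$ and the sets $B_j$ with $j\le k$. There are at most $(e/p_j)^{16n_j}\le e^{C(j+1)n_j}$ choices for $B_j$. For $(s,I)$ there is one choice in $\mathcal F_0$, and there are at most $2\Phi_1^{3/2}$ choices in $\mathcal F_1$. By (8.2), the number of classes is at most $\exp(CH_\iota(2^{-k}))$. When $k=K$, each class is a single function.

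Two functions $\tilde f,\tilde f'$ in one class agree on $\Omega_g$ for $g\le k$. For $g>k$, their factors $\varphi_B,\varphi_{B'}$ differ with conditional probability at most $2\rho_g+2\sum_{j\in\mathcal K_g,\,j>k}p_j$. Hence
$$
\|\tilde f-\tilde f'\|^2\le\sum_{g\in G,\ g>k}W_g\Big(\rho_g+\sum_{j\in\mathcal K_g,\ j>k}p_j\Big)\le2\sum_{j>k}p_j\le\kappa4^{-k}.
$$
By (8.5), $\|f-f'\|\le2\|\tilde f-\tilde f'\|/\|\tilde f\|\le8\sqrt\kappa\,2^{-k}=2^{-k}/16$. ∎

**Lemma 8.3 (Variation).** *If $v$ is a linear combination of $\chi$ and at most four elements of $\mathcal F_1$, then $\|v\|_\infty^2\lesssim\Phi_2\|v\|^2$.*

*Proof.* We have $|v(\omega_*)|\le\sqrt2\|v\|$. Every other point lies in a cell $\Gamma_{g,s}$. On that cell, $v=\sum_{B\in\mathcal S}\alpha_B\varphi_B$ for a set $\mathcal S$ of at most four distinct tuples.

Restrict attention to the part of the cell where $z_k\notin B_k$ for all $B\in\mathcal S$ and all $k\in\mathcal K_g$. Within it, let $E$ be the set where all the bits $\xi_B$, $B\in\mathcal S$, vanish. Let $E_B$ be the set where $\xi_B$ is the only one of these bits equal to $1$.

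Since $\sum_kp_k\le4\kappa/3$ and $\rho_g\le4\kappa$, each of these sets has conditional probability at least $\rho_g/2$ in the cell. Its measure is therefore at least
$$
\frac{W_g}{2a_g}\cdot\frac{\rho_g}2=\frac{p_g}{4a_g}=\frac\kappa{4\Phi_2}.
$$
The function $v$ equals $\sum_{B'}\alpha_{B'}$ on $E$ and $\sum_{B'}\alpha_{B'}-\alpha_B$ on $E_B$. Both values must have modulus at most $2\sqrt{\Phi_2/\kappa}\,\|v\|$. Thus $|\alpha_B|\le4\sqrt{\Phi_2/\kappa}\,\|v\|$, and $|v|\le16\sqrt{\Phi_2/\kappa}\,\|v\|$ throughout the cell. ∎

### 8.3 Passing to a difference set

We cannot use the cone over $\mathcal F_\iota$ as the model class. Normalized differences of nearby functions would generally have too much entropy and too large a variation. We avoid this by giving the functions widely separated sizes.

*Proof of Theorem 4.2.* Fix $\iota\in\{0,1\}$ and list $\mathcal F_\iota$ as $f_1,\dots,f_R$. Put $\eta=2^{-K-6}$ and
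$$
\mathbb V=\mathbb R\chi\ \cup\ \bigcup_{i=1}^R\mathbb R(\chi+\eta^if_i),\qquad\mathbb U_\iota=\mathbb V-\eta^{-R}\chi.
$$
The class $\mathbb U_\iota$ contains $0$ and every $\eta^{i-R}f_i$, and the latter have norm at least $1$. The vanishing statements follow from (8.1) and Lemma 8.1. It remains to prove admissibility.

*Step 1: second differences.* The set $\Delta\mathbb U_\iota=\Delta\mathbb V$ is the union of the planes spanned by pairs of lines of $\mathbb V$, so it is a cone. Every element of $\Delta^2\mathbb U_\iota$ is a combination of $\chi$ and at most four of the $f_i$. Lemma 8.3 gives $\Phi(S(\Delta^2\mathbb U_\iota))\lesssim\Phi_2$.

*Step 2: first differences.* For $i<j$, the plane through the $i$th and $j$th lines is spanned by $\chi+\eta^jf_j$ and $f_i-\eta^{j-i}f_j$. The plane through $\mathbb R\chi$ and the $i$th line is spanned by $\chi$ and $f_i$. So every $v\in S(\Delta\mathbb U_\iota)$ has the form
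$$
v=a\chi+bf_i+b'f_j,\qquad|b'|\le\eta(|a|+|b|)\le2\eta r,\qquad r=\sqrt{a^2+b^2}.
$$
Since $\chi$ and $f_i$ are orthonormal, $|1-r|\le|b'|$. Hence $0<r\le2$, $|b'|\le4\eta$ and
$$
\big\|v-(a\chi+bf_i)/r\big\|\le8\eta=2^{-K}/8.\tag{8.6}
$$
The coefficients are bounded, so (8.5) gives $\Phi(S(\Delta\mathbb U_\iota))\lesssim\Phi_1$.

*Step 3: entropy.* Let $2^{-k-1}<t\le2^{-k}$.

Suppose first that $k<K$. By (8.6) and Lemma 8.2, every $v\in S(\Delta\mathbb U_\iota)$ lies within $t/4$ of the unit circle of $\operatorname{span}(\chi,f)$, where $f$ ranges over a set of size at most $\exp(CH_\iota(t))$. Each circle has a $t/4$-net of size at most $C/t$. Together, these nets cover $S(\Delta\mathbb U_\iota)$ at radius $t/2$.

If $k\ge K$, we use instead that $S(\Delta\mathbb U_\iota)$ is a union of at most $(R+1)^2$ circles, where $\log R\lesssim H_\iota(2^{-K})\le H_\iota(t)$.

In both cases,
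$$
\log\big(2\mathcal N(S(\Delta\mathbb U_\iota),t)\big)\lesssim H_\iota(t)+\log(e/t)\lesssim H_\iota(t).\qquad∎
$$

## 9 Proof of Theorems 1.1 and 4.3

*Proof of Theorem 1.1.* The upper bound is Theorem 4.1 with $\epsilon=1/10$. By (3.1), enlarging $C$ absorbs the last term of (4.1) and the rounding.

For the lower bound, let $C_1\ge1$ be the constant in Theorem 4.2. Apply part (a) of that theorem to $(\Phi_1/C_1,\Phi_2/C_1,H/C_1)$. The resulting class is $(\Phi_1,\Phi_2,H)$-admissible. With $x=0$, $\theta=1$ and no noise, the expected squared error is at least $9/10$, whereas (1.1) allows only $4/10$. By (3.1),
$$
m^*\ge C_1^{-1}\Psi_H(\Phi_1/C_1,\Phi_2/C_1)\ge\Psi_H(\Phi_1/C_1^2,\Phi_2/C_1^2).\qquad∎
$$

*Proof of Theorem 4.3.* For the upper bound, we combine Theorem 7.1 with the usual doubling and peeling arguments.

*Step 1: local entropy.* Let $N_0=\mathcal N(S(\Delta\mathbb U),1/8)$, $u\in\mathbb U$ and $r>0$. Write $B(u,r)$ for the closed ball. Each point of $\mathbb U\cap B(u,r)$ lies within $r/4$ of a point $u+(jr/4)v$, where $0\le j\le4$ and $v$ belongs to a minimal $1/8$-net of $S(\Delta\mathbb U)$. So $\mathbb U\cap B(u,r)$ is covered by $5N_0$ balls of radius $r/2$ centred in $\mathbb U$.

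Iterating, we find that
$$
T_{u,r}=\big((\mathbb U\cap B(u,r))-u\big)/r
$$
has profile $Ch\log(e/t)$. Its elements and their differences are positive multiples of elements of $\Delta\mathbb U$. Theorem 7.1 therefore applies with $\Phi_2=\Phi_1$. In that case the first term of (4.1) is $O(\Phi_1h)$.

*Step 2: peeling.* We may assume that $\theta>0$. Fix $x^*\in\mathbb U$ with $\|x-x^*\|\le\|x\|$, so that $\|x^*\|\le2\theta$. Apply Theorem 7.1 to $T_{0,1}$, and to $T_{x^*,2^j\theta}$ for each integer $j$ with $\sqrt\epsilon\le2^j\le16$. There are $O(\log(2/\epsilon))$ such sets. The assumption on $m$ ensures that all the conclusions hold together with probability at least $1-\epsilon$.

On this event, let $u\in\mathbb U$ and $D=\|u-x^*\|$. If $\sqrt\epsilon\,\theta<D\le16\theta$, choose $j$ with $2^{j-1}\theta<D\le2^j\theta$. Then
$$
\|u-x^*\|_m\ge D-2^j\theta/4\ge D/2.
$$
If $D>16\theta$, the estimate on $T_{0,1}$ and the cone property give
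$$
\|u-x^*\|_m\ge\tfrac34\|u\|-\tfrac54\|x^*\|\ge\tfrac34D-4\theta\ge D/2.
$$
In every case, $\|u-x^*\|\le2\|u-x^*\|_m+\sqrt\epsilon\,\theta$. Using (7.2) as in §7.2, we obtain
$$
\mathbb E\|x-\check x\|^2\lesssim\|x-x^*\|^2+\zeta^2+\theta^2\epsilon.
$$
Since $0\in\mathbb U$, the restriction on $x^*$ does not change the infimum of $\|x-x^*\|$. This proves the upper bound.

*Step 3: sharpness.* Run the construction of §8.1 with $\Phi_2=\Phi_1$ and $H(t)=h+\log(1/t)$. Then $\ell=0$ and $n_k=0$ for all $k>0$. Hence $G=\{0\}$ and $|\mathcal F_0|\le e^{Ch}$.

Let $\mathbb U=\bigcup_{f\in\mathcal F_0}\mathbb Rf$. Lemma 8.3 gives $\Phi(S(\Delta\mathbb U))\lesssim\Phi_1$. The set $S(\Delta\mathbb U)$ is a union of at most $|\mathcal F_0|^2$ circles, so $\log(2\mathcal N(S(\Delta\mathbb U),1/8))\lesssim h$. Since $M\ge\Phi_1h$, Lemma 8.1 gives the stated failure. ∎
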